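\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\wn}[1]{\|#1\|_{1,\mathrm{w}}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Optimal noise bounds under the high order RIP condition via prior support information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Li proved that weighted $l_1$ minimization is stable under a high order RIP condition. Prior support information weakens their condition but leaves the order of their error bound unchanged: in Gaussian noise it is $\sigma^2k\log N$, however good the support estimate is. We obtain the optimal noise term under the same condition, and indeed under every bound on $\delta_{tk}$, $t\ge1$, that guarantees noiseless recovery. The decoder alternates weighted $l_1$ minimization with a convex program that estimates the noise vector. If the support estimate has size $m$, contains $k_1$ indices of the support and misses $k_2$, the mean squared error is $O(\sigma^2[k_1\log(em/k_1)+k_2\log(e(N-m)/k_2)])$, which is minimax optimal for each matrix in question. More strongly, one decoder is optimal for every profile of signal magnitudes, up to constant factors in the risk and the noise level. We also treat arbitrary prior distributions on supports, and attain the minimax risk, in the same sense, over an arbitrary set of the sparse signals considered.
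\end{abstract}

\section{Introduction}
Compressed sensing reconstructs a sparse or nearly sparse signal $x\in\R^N$ from measurements
\begin{equation}\label{model}
y=Ax+z,
\end{equation}
where $A\in\R^{n\times N}$ is known, $n$ may be far smaller than $N$, and $z$ is noise. Often one also has an estimate $\wT\subseteq\{1,\dots,N\}$ of the support, for instance from the previous frame of a sequence. Following Vaswani and Lu \cite{VL} and Friedlander et al.\ \cite{FMSY}, one then fixes $\omega\in[0,1]$, puts $\mathrm{w}_i=\omega$ on $\wT$ and $\mathrm{w}_i=1$ elsewhere, and solves
\begin{equation}\label{wl1}
\underset{u\in\R^N}{\rm minimize}\quad\wn{u}=\sum_i\mathrm{w}_i|u_i|\qquad\text{subject to}\quad y-Au\in\mathcal B .
\end{equation}
The usual constraint sets are $\mathcal B^{l_2}(\varepsilon)=\{z:\|z\|_2\le\varepsilon\}$ and the Dantzig selector set $\mathcal B^{DS}(\varepsilon)=\{z:\|A^Tz\|_\infty\le\varepsilon\}$. Guarantees are commonly stated through the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}.

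\begin{Definition}
The constant $\delta_p=\delta_p(A)$ is the least $\delta\ge0$ such that $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ whenever $v$ has at most $\lceil p\rceil$ nonzero entries.
\end{Definition}

For $\omega=1$, Cai and Zhang \cite{CZ} found the condition $\delta_{tk}<\sqrt{(t-1)/t}$, which is sharp for $t\ge4/3$. Chen and Li \cite{CL} extended their theorem to (\ref{wl1}), with a condition that is weaker when $\omega<1$ and more than half of $\wT$ is correct. Later work treats several support estimates \cite{NSW,CG}, the penalized program \cite{WW}, and weighted $l_p$ minimization and lower orders \cite{GCN1,GCN2,GCN3}. R.~Y.~Zhang \cite{Z} recently reached the sharp threshold for the unweighted Lasso. To our knowledge, the noise terms in this line of work are all of order $\|z\|_2$ or $\sqrt k\|A^Tz\|_\infty$. For $z\sim\mathcal N(0,\sigma^2I)$ these give squared errors of order $\sigma^2n$ and $\sigma^2k\log N$, and the prior information affects only the constant.

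Sharper rates are known in other settings. Without prior information, Feng and Zhang \cite{FZ} obtain the order $\sigma^2(k+j\log(N/k))$, where $j$ is the number of small nonzero entries, under a restricted eigenvalue condition. Ndaoud \cite{Nd} proves optimal bounds for signals with a given minimal magnitude when the RIP constant is small. These hypotheses do not follow from the condition of \cite{CL}, which admits matrices on which unweighted $l_1$ minimization fails. Model-based and denoiser-based algorithms can use richer priors, but their analyses in \cite{BCDH,MMB} require a small RIP constant or a random matrix. Penalized least squares handles any prior on supports \cite{BBM}, at the price of a search over supports.

Our aim is to replace the noise term of \cite{CL} by the optimal one without strengthening the hypothesis. The program (\ref{wl1}) has a bias of the same order as its known error bounds (Proposition \ref{prop}), so we do not apply it to $y$. We first estimate $z$ by a convex program, subtract the estimate, and solve (\ref{wl1}) with the same weights and a much smaller radius. The result improves the next estimate of $z$. We prove the following.
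\begin{itemize}
\item For any penalty, convex or not, the recovery error is controlled by a denoising problem for that penalty (Theorem \ref{t1}). Both bounds of \cite{CL} follow, up to constants.
\item In Gaussian noise, any prior $\Pi$ on supports gives squared error $O(\sigma^2(k+\log(1/\Pi(S))))$ for a signal with admissible support $S$ (Theorem \ref{t2}).
\item For a support estimate $\wT$ we determine the optimal risk signal by signal, with a lower bound valid for every estimator and each matrix (Theorem \ref{t3}). The decoder uses only sorting and convex programming.
\item The method attains the minimax risk, up to constants in the risk and the noise level, over every set of admissible sparse signals (Theorem \ref{t4}).
\end{itemize}

Several ingredients are borrowed. Convexifying a penalty after adding a quadratic is familiar from \cite{Ca,FZ}. Geometrically decreasing error levels are used in \cite{Nd}, and our acceptance test is a form of Lepski's method \cite{Le}. The quantity (\ref{gap}) is an offset complexity in the spirit of \cite{LRS}. The penalty (\ref{pen}) is of the type used in \cite{BBM}, and the local entropy argument in Theorem \ref{t4} is that of Le Cam and Birg\'e \cite{LC,Bi}. What we believe to be new is the noise subtraction step for an arbitrary prior, and the optimal bounds that it gives for weighted $l_1$ minimization throughout its RIP range.

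Section \ref{s2} collects notation, the theorem of Chen and Li, and two lemmas. Section \ref{s3} describes the decoder and states the results. Section \ref{s4} contains the proofs.

\section{Preliminaries}\label{s2}
We write $v_S$ for $v$ with its entries outside $S$ set to zero, and $v_{\max(p)}$ for $v$ with only its $p$ largest entries in magnitude retained. Fix $k\ge1$ and $\alpha\in[0,1]$, and let $|\wT|=\rho k$. A set $T$ is \emph{admissible} if $|T|=k$ and $|T\cap\wT|=\alpha\rho k$; we assume that such sets exist. Let $\Sigma$ be the set of vectors supported inside an admissible set. Put
\[
B_1=\wT,\quad B_2=\wT^c,\quad N_l=|B_l|,\quad k_1=\alpha\rho k,\quad k_2=k-k_1,\quad \chi=\sqrt{(\omega^2k_1+k_2)/k}.
\]
An empty block $B_l$ is ignored. Compressibility is measured by
\[
E(x)=\min_{T\ \rm admissible}\frac{\wn{x_{T^c}}}{\sqrt k}
=\min_{T\ \rm admissible}\frac{\omega\|x_{T^c}\|_1+(1-\omega)\|x_{\wT^c\cap T^c}\|_1}{\sqrt k},
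\]
which vanishes on $\Sigma$. Let $\gamma=\omega+(1-\omega)\sqrt{1+\rho-2\alpha\rho}$. If $\omega=1$, put $d=1$ and $s=2k$. Otherwise put $d=\max\{1,1+\rho-2\alpha\rho\}$ and $s=(2+(1-\alpha)\rho)k$. Since $\alpha\rho\le1$, we have $2k\le s\le3dk$.

The result that we improve is the following.

\begin{Theorem}[\cite{CL}, Theorem 3.1]\label{tCL}
Suppose that $t>d$ and
\begin{equation}\label{CLcond}
\delta_{tk}<\delta_t^\omega:=\sqrt{\frac{t-d}{t-d+\gamma^2}} .
\end{equation}
With $\theta=(t-d+\gamma^2)(\delta_t^\omega-\delta_{tk})$, put
\begin{equation}\label{CLconst}
D_0=\frac{\sqrt{2(1+\delta_{tk})}\,\delta_t^\omega}{\delta_t^\omega-\delta_{tk}},\qquad
D_1=\frac{\sqrt2\gamma\delta_{tk}}{\theta}+\sqrt{\frac{\delta_{tk}}{\theta}}+\frac1{\sqrt d}.
\end{equation}
If the support $T_0$ of $x_{\max(k)}$ is admissible and $z\in\mathcal B=\mathcal B^{l_2}(\varepsilon)$, then a solution $u$ of (\ref{wl1}) satisfies
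\[
\|u-x\|_2\le2D_0\varepsilon+2D_1\wn{x_{T_0^c}}/\sqrt k .
\]
If $z\in\mathcal B=\mathcal B^{DS}(\varepsilon)$, the same holds with $D_0$ multiplied by $\sqrt{\lceil tk\rceil/(1+\delta_{tk})}$.
\end{Theorem}

We use the RIP through a robust form of the weighted null space property; compare \cite{MS}.

\begin{Definition}
The matrix $A$ is \emph{$(D_0,D_1)$-stable} if, for all admissible $T$ and all $h\in\R^N$,
\begin{equation}\label{stable}
\|h\|_2\le D_0\|Ah\|_2+\frac{D_1}{\sqrt k}\big(\wn{h_{T^c}}-\wn{h_T}\big)_+ .
\end{equation}
\end{Definition}

The proof of Theorem \ref{tCL} uses only two facts about the error $h$: a bound on $\|Ah\|_2$, and inequality (23) of \cite{CL}, which is a bound on $\wn{h_{T_0^c}}-\wn{h_{T_0}}$. It therefore shows that (\ref{CLcond}) implies (\ref{stable}) with the constants (\ref{CLconst}).

Stability also follows from any noiseless guarantee. For $t\ge1$, let $\delta^*$ be the largest number in $[0,1]$ with the following property: for every matrix with $N$ columns and $\delta_{tk}<\delta^*$, each signal with admissible support is the unique solution of (\ref{wl1}) when $z=0$ and $\mathcal B=\{0\}$. Theorem \ref{tCL} gives $\delta^*\ge\delta_t^\omega$ for $t>d$. We shall not need the value of $\delta^*$.

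\begin{Lemma}\label{l1}
Let $t\ge1$ and $\Delta=\delta^*-\delta_{tk}(A)>0$. Then $A$ is $(D_0,D_1)$-stable with $D_0=4/\Delta$. One may take $D_1=6/(\chi\Delta)$ if $\chi>0$, and $D_1=7\sqrt k/\Delta$ if $\chi=0$.
\end{Lemma}

Our lower bounds rest on the inequalities of Pinsker and Fano. Let $\Ex_u$ denote expectation when $y\sim\mathcal N(Au,\sigma^2I)$. The Kullback--Leibler divergence between two such laws is $\mathrm{KL}(u,v)=\|A(u-v)\|_2^2/(2\sigma^2)$.

\begin{Lemma}[see \cite{Ts}, Chapter 2]\label{l2}
Let $m\ge2$, and suppose that the restrictions of $u^1,\dots,u^m$ to an index set $\Omega$ are at mutual $l_2$ distance at least $r$. Then every estimator $\widetilde x$ satisfies
\[
\frac1m\sum_{j=1}^m\Ex_{u^j}\|(\widetilde x-u^j)_\Omega\|_2^2\ge\frac{pr^2}{4},\qquad
p=1-\frac{\max_j\mathrm{KL}(u^j,v)+\log2}{\log m},
\]
for any $v\in\R^N$. If $m=2$, one may instead take $p=\frac12\big(1-\sqrt{\mathrm{KL}(u^1,u^2)/2}\big)$.
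\end{Lemma}

\section{Main results}\label{s3}
Throughout this section $D_0,D_1,\Lambda\ge1$ are numbers such that
\begin{equation}\label{H}
A\text{ is $(D_0,D_1)$-stable},\qquad \|Av\|_2^2\le\Lambda\|v\|_2^2\ \text{ for all $s$-sparse }v.
\end{equation}
If $\delta_{tk}<1$, splitting $v$ into $\lceil tk\rceil$-sparse pieces shows that $\Lambda=2\lceil s/(tk)\rceil$ is allowed. Hence \emph{the condition (\ref{CLcond}) of Chen and Li implies (\ref{H}) with $\Lambda=6$}. By Lemma \ref{l1}, (\ref{H}) also holds whenever $t\ge1$ and $\delta_{tk}<\delta^*$. We write $C$ for absolute constants and $C_*\ge1$ for constants that depend only on $D_0$ and $\Lambda$.

Prior information is encoded by a lower semicontinuous penalty $\varphi:\R^N\to[0,\infty]$ that is finite somewhere. The \emph{indicator} of a set is the penalty equal to $0$ on the set and $\infty$ elsewhere. Put $K=400D_0^2$. For $a\in\R^N$, define a function of $q\in\R^n$ by
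\begin{equation}\label{Phi}
\Phi_a(q)=K\|y-q\|_2^2+\sup_{v\in\R^N}\big\{2K\langle q,Av\rangle-\varphi(v)-2\|v-a\|_2^2\big\}.
\end{equation}
It is finite and strongly convex, whether or not $\varphi$ is convex.

\medskip\noindent\textbf{The decoder.} Fix a tolerance $r_0>0$ and let $r_j=2^jr_0$. Choose an integer $J\ge0$ with $r_J^2\ge\Phi_0(y)-\min\Phi_0$, and put $x^J=0$. For $j=J-1,\dots,0$, do the following.
\begin{enumerate}
\item[(i)] Find $z^j$ with $\Phi_{x^{j+1}}(z^j)\le\min\Phi_{x^{j+1}}+r_j^2$.
\item[(ii)] Let $u^j$ minimize $\wn{u}$ subject to $\|y-z^j-Au\|_2\le r_j/(4D_0)$.
\item[(iii)] If (ii) is feasible and $\|u^j-x^{j+1}\|_2\le3r_j$, put $x^j=u^j$. Otherwise put $x^j=x^{j+1}$.
\end{enumerate}
The output is $\hx=x^0$.

\medskip
For $\varphi(x)<\infty$ and $\zeta\in\R^N$, define
\begin{equation}\label{gap}
G(x,\zeta)=\sup_v\big\{2\langle\zeta,v-x\rangle-\|v-x\|_2^2-\varphi(v)+\varphi(x)\big\}\ge0 .
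\end{equation}
This is the amount by which $x$ fails to minimize the denoising objective $\|x+\zeta-v\|_2^2+\varphi(v)$.

\begin{Theorem}\label{t1}
Let $A$ be $(D_0,D_1)$-stable. For every decomposition $y=Ax+z'+z''$ with $\varphi(x)<\infty$,
\begin{equation}\label{main}
\|\hx-x\|_2\le4\max\Big\{r_0,\ \sqrt{G(x,KA^Tz')+K\|z''\|_2^2},\ 8D_1E(x)\Big\}.
\end{equation}
\end{Theorem}

\begin{Remark}\label{rem1}
The supremum in (\ref{Phi}) is attained at any minimizer $v$ of $2\|v-b\|_2^2+\varphi(v)$, where $b=a+\frac K2A^Tq$, and $2K(q-y+Av)$ is then a subgradient of $\Phi_a$. Thus the ellipsoid method carries out step (i) with polynomially many calls to a denoiser that does not involve $A$. Step (ii) is the program (\ref{wl1}). If $\varphi(0)<\infty$, it suffices that $r_J^2\ge K^2\|A^Ty\|_2^2/2+\varphi(0)$, so the number of rounds is logarithmic.
\end{Remark}

In the next three theorems we assume (\ref{H}), let $z\sim\mathcal N(0,\sigma^2I)$, and put
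\[
r_0=\sigma,\qquad\tau=2K\sqrt\Lambda\,\sigma .
\]
Let $\Pi$ be a probability distribution on the index sets of size at most $s$. It need not describe how $x$ was generated. Define
\begin{equation}\label{pen}
\varphi_\Pi(v)=\tau^2\min_{U\supseteq{\rm supp}(v)}\Big(|U|+\log\frac1{\Pi(U)}\Big)
\end{equation}
and, when $\Pi(S)>0$,
\[
I(x,S)=\log\sum_U\frac{\Pi(U)}{\Pi(S)}\exp\Big(-\frac{\|x_{S\setminus U}\|_2^2}{2\tau^2}\Big).
\]
We have $0\le I(x,S)\le\log(1/\Pi(S))$, and $I(x,S)$ decreases as the magnitudes of the entries of $x_S$ grow.

\begin{Theorem}\label{t2}
Let $\varphi=\varphi_\Pi$. For every $x\in\R^N$ and every $S$ with $\Pi(S)>0$,
\[
\Ex\|\hx-x\|_2^2\le C\Big[\tau^2\big(1+|S|+I(x,S)\big)+\|x_{S^c}\|_2^2+K\|Ax_{S^c}\|_2^2+D_1^2E(x)^2\Big].
\]
For $\nu>0$, the right side plus $C\tau^2\nu$ bounds $\|\hx-x\|_2^2$ with probability at least $1-2e^{-\nu}$.
\end{Theorem}

When the prior information is the set $\wT$, we choose
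\begin{equation}\label{prior}
\Pi(U)\ \propto\ \prod_{l=1}^2\frac{|U\cap B_l|!}{(2N_l)^{|U\cap B_l|}},\qquad|U|\le s .
\end{equation}
The denoiser in Remark \ref{rem1} then sorts the two blocks and scans the pairs $(|U\cap B_1|,|U\cap B_2|)$.

To describe the risk, order the entries of $x$ in each block by decreasing magnitude. Let $\rk(i)\in\{1,\dots,N_l\}$ be the position of $i\in B_l$, with ties broken arbitrarily. Call $i$ \emph{visible at level $\lambda$} if
\[
x_i^2>\lambda^2\log\frac{eN_l}{\rk(i)},
\]
and \emph{hidden} otherwise. With $V$ the set of visible indices, put
\[
R(x,\lambda)=\lambda^2|V|+\|x_{V^c}\|_2^2 .
\]
This is nondecreasing in $\lambda$. Let $\Theta(x)$ consist of all $u$ such that, for each block and each $j$, the $j$-th largest magnitude of $u$ in that block is between one and two times that of $x$. Finally, write
\[
\MM(\X,\sigma)=\inf_{\widetilde x}\sup_{u\in\X}\Ex_u\|\widetilde x-u\|_2^2
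\]
for the minimax risk with the given matrix $A$. The infimum runs over all estimators.

\begin{Theorem}\label{t3}
Let $\varphi=\varphi_\Pi$ with $\Pi$ given by (\ref{prior}).
\begin{description}
\item[{\rm(1)}] For every $x\in\R^N$,
\[
\sup_{u\in\Theta(x)}\Ex_u\|\hx-u\|_2^2\le C_*\big(\sigma^2+R(x,C_*\sigma)+D_1^2E(x)^2\big).
\]
\item[{\rm(2)}] For every $x\in\R^N$,
\[
\MM(\Theta(x),\sigma)\ge\frac1{168}R\Big(x,\frac{\sigma}{5\sqrt\Lambda}\Big).
\]
\item[{\rm(3)}] Let $\Psi=k_1\log(eN_1/k_1)+k_2\log(eN_2/k_2)$, where a term with $k_l=0$ is zero. Then
\[
C_*^{-1}\sigma^2\Psi\le\MM(\Sigma,\sigma)\le\sup_{x\in\Sigma}\Ex_x\|\hx-x\|_2^2\le C_*\sigma^2\Psi .
\]
\end{description}
\end{Theorem}

\begin{Remark}
If $x\in\Sigma$ and $\|x\|_2\ge\sigma$, the bound in (1) is of order $R(x,C_*\sigma)$. So an estimator that is told the magnitudes in each block to within a factor of two gains only constant factors, in the risk and in the noise level, over $\hx$.

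The case $\omega=1$ is also of interest. Then (\ref{CLcond}) is the condition of Cai and Zhang, the decoder does not depend on $\alpha$, and (3) holds for all $\alpha$ at once. No lower bound on the accuracy of $\wT$ is needed.
\end{Remark}

Optimality is not special to priors with two blocks.

\begin{Theorem}\label{t4}
Every nonempty $\X\subseteq\Sigma$ has a closed subset $\X_0$, determined by $\X,\sigma,D_0,\Lambda$, such that the decoder with $\varphi$ the indicator of $\X_0$ satisfies
\[
\sup_{x\in\X}\Ex_x\|\hx-x\|_2^2\le C_*\big(\sigma^2+\MM(\X,C_*\sigma)\big).
\]
If $\X\ne\{0\}$ is a cone, for example the set of signals carried by any given family of admissible sets, the right side is at most $C_*\MM(\X,\sigma)$.
\end{Theorem}

The last statement compares our bounds with Theorem \ref{tCL} for deterministic noise.

\begin{Proposition}\label{prop}
Assume (\ref{H}) and put $\xi=A^Tz$.
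\begin{description}
\item[{\rm(1)}] If $\varphi$ is the indicator of the $s$-sparse vectors, then for all $x$ and $z$,
\[
\|\hx-x\|_2\le C_*\big(r_0+\|\xi_{\max(2s)}\|_2+D_1E(x)\big),
\]
and $\|\xi_{\max(2s)}\|_2\le\min\{\sqrt{2\Lambda}\|z\|_2,\sqrt{6dk}\|\xi\|_\infty\}$.
\item[{\rm(2)}] If $\varphi$ is the indicator of $\Sigma$ and $x\in\Sigma$, then
\[
\|\hx-x\|_2\le4\max\Big\{r_0,\ K\sqrt{2k_1\|\xi_{\wT}\|_\infty^2+2k_2\|\xi_{\wT^c}\|_\infty^2}\Big\}.
\]
\item[{\rm(3)}] Let $\chi>0$ and $0<\eta\le\varepsilon$. Suppose that $x$ has admissible support and that its nonzero entries have magnitude at least $\eta$. Every solution $u$ of (\ref{wl1}) satisfies
\begin{align*}
\|u-x\|_2&\ge\eta/\sqrt\Lambda&&\text{if }\mathcal B=\mathcal B^{l_2}(\varepsilon)\text{ and }\|z\|_2\le\varepsilon-\eta,\\
\|u-x\|_2&\ge\chi\eta\sqrt k/(2\Lambda)&&\text{if }\mathcal B=\mathcal B^{DS}(\varepsilon)\text{ and }\|\xi\|_\infty\le\varepsilon-\eta.
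\end{align*}
\end{description}
\end{Proposition}

By part (1), a single decoder that is not told $\varepsilon$ satisfies both bounds of Theorem \ref{tCL}, up to constants and the tolerance $r_0$. In part (2), noise correlations outside $\wT$ are charged in proportion to the number $k_2$ of missed indices, rather than to $tk$. Since $\chi\ge\omega$, part (3) shows that for fixed $\omega>0$ the orders $\varepsilon$ and $\sqrt k\,\varepsilon$ in Theorem \ref{tCL} cannot be lowered by a better analysis of (\ref{wl1}).

For a Gaussian example, let $|\wT|=O(k)$ and suppose that $\wT$ misses at most $k/\log N$ indices of the support. Theorem \ref{tCL} gives a squared error of order $\sigma^2k\log N$. Theorem \ref{t3} gives $\sigma^2k$, the order attained by least squares on the true support.

The improvement concerns orders and not numerical constants. Ours are larger than those of \cite{CL}, and the noise constant in Proposition \ref{prop}(2) is quadratic in $D_0$. The decoder needs an upper bound for $D_0$, and in the Gaussian theorems it also uses $\sigma$ and $\Lambda$. For a general $\Pi$ or $\X$ it is only as efficient as the corresponding denoiser.

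\section{Proofs}\label{s4}
\begin{proof}[Proof of Lemma \ref{l1}]
Fix an admissible $T$ and write $b(h)=(\wn{h_{T^c}}-\wn{h_T})_+$. We first show that
\begin{equation}\label{cone}
\|Ah\|_2\ge\frac\Delta4\|h\|_2\qquad\text{if }b(h)=0 .
\end{equation}
Suppose that $\|h\|_2=1$, $b(h)=0$ and $\|Ah\|_2<\Delta/4\le1/4$. Put $A'=A-Ahh^T$, so that $A'h=0$. For a $\lceil tk\rceil$-sparse unit vector $v$ we have $\|Av\|_2\le\sqrt2$ and $\|A'v-Av\|_2\le\|Ah\|_2$. Hence
\[
\big|\|A'v\|_2^2-\|Av\|_2^2\big|\le(2\sqrt2+\tfrac14)\|Ah\|_2<\Delta ,
\]
and $\delta_{tk}(A')<\delta^*$. Define $x$ with support $T$ by $x_i=-h_i$ if $h_i\neq0$, and $x_i=1$ otherwise, for $i\in T$. Then $A'(x+h)=A'x$ and
\[
\wn{x+h}=\wn x-\wn{h_T}+\wn{h_{T^c}}\le\wn x .
\]
This contradicts the definition of $\delta^*$ and proves (\ref{cone}).

Now let $h$ be arbitrary and $b=b(h)$. If $\chi>0$, let $g$ be supported on $T$ with $g_i=\mathrm{w}_i\,{\rm sgn}(h_i)$, where ${\rm sgn}(0)=1$. Then $\|g\|_2^2=\chi^2k$. The vector $h'=h+bg/(\chi^2k)$ satisfies $\wn{h'_T}=\wn{h_T}+b$, so $b(h')=0$. By (\ref{cone}),
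\[
\|h\|_2\le\|h'\|_2\le\frac4\Delta\Big(\|Ah\|_2+\frac{\sqrt2\,b}{\chi\sqrt k}\Big).
\]
If $\chi=0$, then $\omega=0$, $T\subseteq\wT$ and $b=\|h_{\wT^c}\|_1$. Applying (\ref{cone}) to $h_{\wT}$ gives $\|h\|_2\le\frac4\Delta(\|Ah\|_2+\sqrt2\,b)+b$. These inequalities give the stated constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $z=z'+z''$,
\[
M=\sqrt{G(x,KA^Tz')+K\|z''\|_2^2},\qquad\bar r=\max\{M/2,\,4D_1E(x)\},
\]
and let $T$ be an admissible set that attains $E(x)$.

\emph{Step 1: a near minimizer of $\Phi_a$ estimates the noise.} Define
\[
f_a(q)=\sup_v\big\{2K\langle q,A(v-x)\rangle-\varphi(v)+\varphi(x)-2\|v-a\|_2^2+2\|x-a\|_2^2\big\}.
\]
The choice $v=x$ shows that $f_a\ge0$. Since $y=Ax+z$, we have
\[
\|y-q\|_2^2+2\langle q,Ax\rangle=\|z-q\|_2^2+\|y\|_2^2-\|z\|_2^2 .
\]
Thus $\Phi_a(q)$ differs from $K\|z-q\|_2^2+f_a(q)$ by a quantity independent of $q$. From $\|v-x\|_2^2\le2\|v-a\|_2^2+2\|x-a\|_2^2$ we get
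\[
f_a(z')\le G(x,KA^Tz')+4\|x-a\|_2^2 .
\]
If $\Phi_a(q)\le\min\Phi_a+r^2$, comparing $q$ with $z'$ and using $f_a(q)\ge0$ therefore gives
\begin{equation}\label{key}
K\|z-q\|_2^2\le M^2+4\|x-a\|_2^2+r^2 .
\end{equation}

\emph{Step 2: the starting point.} By the choice of $J$, (\ref{key}) applies with $a=0$, $q=y$ and $r=r_J$. It gives $20D_0\|Ax\|_2\le M+2\|x\|_2+r_J$. Applying (\ref{stable}) to $h=x$, we find
\[
\tfrac9{10}\|x\|_2\le\frac{M+r_J}{20}+D_1E(x)\le\tfrac25\max\{r_J,\bar r\}.
\]
In particular, $\|x^J-x\|_2\le\max\{r_J,\bar r\}$.

\emph{Step 3: one round halves the error bound.} Suppose that $j<J$, $r_j\ge\bar r$ and $\|x^{j+1}-x\|_2\le2r_j$. By (\ref{key}), $K\|z-z^j\|_2^2\le(4+16+1)r_j^2\le25r_j^2$. Hence
\[
\|y-z^j-Ax\|_2=\|z-z^j\|_2\le\frac{r_j}{4D_0},
\]
so $x$ is feasible in step (ii). Let $h=u^j-x$. Then $\|Ah\|_2\le r_j/(2D_0)$. Also, $\wn{x+h}\le\wn x$ and the triangle inequality give $\wn{h_{T^c}}-\wn{h_T}\le2\wn{x_{T^c}}$. By (\ref{stable}),
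\[
\|u^j-x\|_2\le\frac{r_j}2+2D_1E(x)\le r_j .
\]
It follows that $\|u^j-x^{j+1}\|_2\le3r_j$. So $u^j$ is accepted and $\|x^j-x\|_2\le r_j$.

\emph{Step 4: the remaining rounds.} Let $i$ be the least index in $\{0,\dots,J\}$ with $r_i\ge\bar r$, or $i=J$ if there is none. In both cases $r_i\le\max\{r_0,2\bar r\}$, and Steps 2 and 3 give $\|x^i-x\|_2\le\max\{r_i,\bar r\}$. By rule (iii), $\|x^0-x^i\|_2\le3\sum_{j<i}r_j\le3r_i$. Hence $\|\hx-x\|_2\le4\max\{r_0,2\bar r\}$, which is (\ref{main}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\zeta=KA^Tz$. Apply Theorem \ref{t1} to $y=Ax_S+z+Ax_{S^c}$. Since $E(x_S)\le E(x)$,
\begin{equation}\label{split}
\|\hx-x\|_2^2\le C\big[\sigma^2+G(x_S,\zeta)+\|x_{S^c}\|_2^2+K\|Ax_{S^c}\|_2^2+D_1^2E(x)^2\big].
\end{equation}
It remains to bound $G(x_S,\zeta)$. Take $v$ with $\varphi_\Pi(v)<\infty$, let $U$ attain the minimum in (\ref{pen}), and put $g=v-x_S$. For $i\in U$ we use $2\zeta_ig_i-g_i^2\le\zeta_i^2$. For $i\in S\setminus U$ we have $g_i=-x_i$, so $2\zeta_ig_i-g_i^2\le2\zeta_i^2-x_i^2/2$. All other entries of $g$ vanish. Since $\varphi_\Pi(x_S)\le\tau^2(|S|+\log(1/\Pi(S)))$, we obtain
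\[
G(x_S,\zeta)\le2\|\zeta_S\|_2^2+\tau^2\max_{U:\,\Pi(U)>0}X_U,
\]
where
\[
X_U=\frac{\|\zeta_U\|_2^2}{\tau^2}-|U|-\frac{\|x_{S\setminus U}\|_2^2}{2\tau^2}+|S|+\log\frac{\Pi(U)}{\Pi(S)} .
\]
For $|U|\le s$, the centered Gaussian vector $\zeta_U$ has covariance at most $K^2\Lambda\sigma^2I=(\tau^2/4)I$. Therefore $\Ex\exp(\|\zeta_U\|_2^2/\tau^2)\le2^{|U|/2}\le e^{|U|}$. Consequently
\[
\Ex\exp\big(\|\zeta_S\|_2^2/\tau^2\big)\le e^{|S|},\qquad
\Ex\exp\big(\max_UX_U\big)\le\sum_U\Ex e^{X_U}\le e^{|S|+I(x,S)} .
\]
Jensen's inequality gives $\Ex G(x_S,\zeta)\le\tau^2(3|S|+I(x,S))$. Markov's inequality gives $G(x_S,\zeta)\le\tau^2(3|S|+I(x,S)+3\nu)$ with probability at least $1-2e^{-\nu}$. Insert these bounds in (\ref{split}) and use $\sigma\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(1) Let $u\in\Theta(x)$. A rank that is visible for $x$ is visible for $u$, and no entry contributes more than its square to $R$. Hence $R(u,\lambda)\le4R(x,\lambda)$. Also $E(u)\le2E(x)$. So it suffices to bound the risk at an arbitrary $x$ in terms of $R(x,\cdot)$ and $E(x)$.

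Let $T$ attain $E(x)$, and put $W_0=T\cup\{i:\mathrm{w}_i<1\}$. Then $\|x_{W_0^c}\|_1\le\sqrt kE(x)$. Split $W_0^c$ into groups $W_1,W_2,\dots$ of $k$ indices in order of decreasing magnitude; the last group may be smaller. Put $W=W_0\cup W_1$. Summing $\|x_{W_{j+1}}\|_2\le\|x_{W_j}\|_1/\sqrt k$ over $j\ge1$, we get
\begin{equation}\label{tail}
|W|\le s,\qquad\|x_{W^c}\|_2\le E(x),\qquad\|Ax_{W^c}\|_2\le\sqrt\Lambda\,E(x).
\end{equation}
Let $\lambda=\sqrt2\tau$, let $V$ be the visible set at this level, and put $S=V\cap W$. Since $x_{S^c}=x_{W\setminus V}+x_{W^c}$,
\begin{equation}\label{rest}
\max\big\{\|x_{S^c}\|_2,\ \Lambda^{-1/2}\|Ax_{S^c}\|_2\big\}\le\sqrt{R(x,\lambda)}+E(x).
\end{equation}
Let $p_l$ be the largest rank of a visible index in $B_l$, or $0$ if there is none. Each index of $B_l$ of rank at most $p_l$ has $x_i^2>\lambda^2$, so it contributes at least $\lambda^2$ to $R(x,\lambda)$. With $S_l=S\cap B_l$, this shows that
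\begin{equation}\label{pl}
|S_l|\le p_l,\qquad\lambda^2(p_1+p_2)\le R(x,\lambda).
\end{equation}
Put $\pi_l=1/(2N_l)$. For $i\in S_l$, visibility gives $c_i:=\exp(-x_i^2/(2\tau^2))\le p_l/(eN_l)\le p_l\pi_l$. Using $m!=\int_0^\infty b^me^{-b}\,db$, we obtain
\begin{align*}
\sum_{U\subseteq B_l}|U|!\,\pi_l^{|U|}\prod_{i\in S_l\setminus U}c_i
&=\int_0^\infty e^{-b}(1+\pi_lb)^{N_l-|S_l|}\prod_{i\in S_l}(c_i+\pi_lb)\,db\\
&\le\pi_l^{|S_l|}\int_0^\infty e^{-b/2}(p_l+b)^{|S_l|}\,db\\
&\le|S_l|!\,\pi_l^{|S_l|}\,e^{p_l/2}\,2^{|S_l|+1}.
\end{align*}
In the definition of $I(x,S)$ the normalizing constant of $\Pi$ cancels. Dropping the restriction $|U|\le s$ increases the sum and makes it factor over the blocks. Hence $I(x,S)\le\frac32(p_1+p_2)+2$. Theorem \ref{t2}, (\ref{rest}) and (\ref{pl}) now give (1).

(2) Put $\lambda=\sigma/(5\sqrt\Lambda)$ and $\MM=\MM(\Theta(x),\sigma)$. We bound $\MM$ from below by Bayes risks.

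First let $\mu_i=\min\{|x_i|,\lambda\}$, and choose the entries $u_i$ independently and uniformly from $\{x_i,\ x_i+{\rm sgn}(x_i)\mu_i\}$. Then $u\in\Theta(x)$. Conditionally on the other entries, the two choices of $u_i$ have divergence at most $\Lambda\lambda^2/(2\sigma^2)=1/50$. Lemma \ref{l2} applies with $\Omega=\{i\}$ and $p\ge0.45$. Summing over $i$ gives
\begin{equation}\label{assouad}
\sum_i\mu_i^2\le10\MM .
\end{equation}
Let $H_l$ be the set of hidden indices $i\in B_l$ with $|x_i|>2\lambda$. An index outside $H_1\cup H_2$ contributes at most $4\mu_i^2$ to $R(x,\lambda)$. By (\ref{assouad}), it suffices to prove
\begin{equation}\label{hidden}
\|x_{H_l}\|_2^2\le64\MM,\qquad l=1,2 .
\end{equation}
We use the following consequence of $m!\ge(m/e)^m$:
\begin{equation}\label{logsum}
\sum_{j=1}^m\log\frac{eN_l}j\le2m\log\frac{eN_l}m,\qquad1\le m\le N_l .
\end{equation}
Let $F=\{i\in B_l:|x_i|\le\lambda\}$. If $|F|<N_l/2$, then (\ref{logsum}) gives
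\[
\|x_{H_l}\|_2^2\le2\lambda^2N_l\le4\sum_i\mu_i^2\le40\MM .
\]

Now suppose that $|F|\ge N_l/2$. Each $i\in H_l$ has $\log(eN_l/\rk(i))>4$, that is, $\rk(i)<e^{-3}N_l$. Put $m_i=\lceil\sqrt{N_l/\rk(i)}\,\rceil$. Then
\[
\log m_i>\frac32,\qquad\log\frac{eN_l}{\rk(i)}\le\frac83\log m_i,
\]
and
\[
\sum_{i\in H_l}(m_i-1)\le\sum_{1\le j<e^{-3}N_l}\sqrt{N_l/j}\le2e^{-3/2}N_l<|F| .
\]
We can therefore choose disjoint cells $\Omega_i$, $i\in H_l$, each consisting of $i$ and $m_i-1$ elements of $F$. Independently in each cell, exchange $x_i$ with the entry at a uniformly chosen position of the cell, possibly $i$ itself. The resulting vector lies in $\Theta(x)$.

Condition on the choices in all cells other than $\Omega_i$. The $m_i$ remaining vectors are at mutual distance at least $|x_i|-\lambda\ge|x_i|/2$ on $\Omega_i$. Each differs from the one with no exchange in $\Omega_i$ by a $2$-sparse vector of squared norm at most $2(3|x_i|/2)^2$. The corresponding divergence is at most
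\[
\frac{9\Lambda x_i^2}{4\sigma^2}\le\frac9{100}\log\frac{eN_l}{\rk(i)}\le0.24\log m_i .
\]
Lemma \ref{l2} applies with $p\ge0.76-\frac23\log2>\frac14$. So the Bayes risk on $\Omega_i$ is at least $x_i^2/64$. Summing over the disjoint cells proves (\ref{hidden}).

(3) Let $x\in\Sigma$. For any $\lambda$, a nonzero entry in $B_l$ contributes at most $\lambda^2\log(eN_l/\rk(i))$ to $R(x,\lambda)$. By (\ref{logsum}), $R(x,\lambda)\le2\lambda^2\Psi$. Since $\Psi\ge1$, the upper bound follows from (1).

For the lower bound, take $\lambda=\sigma/(5\sqrt\Lambda)$. Let $x$ have $k_l$ nonzero entries in $B_l$, all equal to $\lambda\sqrt{\log(eN_l/k_l)}$. Every index is hidden, so $R(x,\lambda)=\lambda^2\Psi$. Since $\Theta(x)\subseteq\Sigma$, part (2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $\kappa=\sqrt8\,\tau$. All balls below are closed Euclidean balls with centers in $\X$. Call $r\ge\kappa$ \emph{crowded} if some ball of radius $2r$ contains more than $\exp(r^2/\kappa^2)$ points of $\X$ at mutual distance greater than $r$. By comparison of volumes there are at most $5^N$ such points, so the crowded radii are bounded. Let $r_*$ be their supremum, or $r_*=\kappa$ if there are none.

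Let $r$ be crowded, with $m$ points. Then $m\ge3$. Differences of points of $\Sigma$ are $s$-sparse. Hence, at noise level $\sigma'=\sqrt{20\Lambda}\,\kappa$, the divergence from any of the $m$ points to the center is at most $r^2/(10\kappa^2)\le0.1\log m$. Lemma \ref{l2} applies with $p\ge0.9-\log2/\log3>1/4$, and gives $\MM(\X,\sigma')\ge r^2/16$. Thus
\begin{equation}\label{rstar}
r_*^2\le\kappa^2+16\,\MM(\X,\sigma').
\end{equation}

Put $\eta=2r_*$, and let $\X_0$ be a maximal subset of $\X$ with mutual distances greater than $2\eta$. It is closed. No $r\ge\eta$ is crowded, so for such $r$ the part of $\X$ in a ball of radius $2r$ is covered by at most $\exp(r^2/\kappa^2)$ balls of radius $r$. By iteration, the part of $\X$ in a ball of radius $2^j\eta$ is covered by at most $\exp(4^j\eta^2/(3\kappa^2))$ balls of radius $\eta$. Each of these contains at most one point of $\X_0$.

Given $x\in\X$, choose $\bar x\in\X_0$ with $\|x-\bar x\|_2\le2\eta$, and let $\zeta=KA^Tz$. If $g$ is $s$-sparse, then $\langle\zeta,g\rangle$ has variance at most $\tau^2\|g\|_2^2/4$, so
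\[
\Ex\exp\Big(\frac{2\langle\zeta,g\rangle-\|g\|_2^2}{\tau^2}\Big)\le\exp\Big(-\frac{\|g\|_2^2}{2\tau^2}\Big).
\]
Sum this over $g=v-\bar x$ with $v\in\X_0$, grouping the nonzero $g$ into the shells $2^{j-1}\eta<\|g\|_2\le2^j\eta$, $j\ge2$. Since $\eta\ge\kappa$, we get
\[
\Ex\exp\big(G(\bar x,\zeta)/\tau^2\big)\le1+\sum_{j\ge2}\exp\Big(\frac{4^j\eta^2}{3\kappa^2}-\frac{4^j\eta^2}{\kappa^2}\Big)\le2 .
\]
Hence $\Ex G(\bar x,\zeta)\le\tau^2$. Theorem \ref{t1}, applied to $y=A\bar x+z+A(x-\bar x)$, now gives $\Ex\|\hx-x\|_2^2\le CK\Lambda\eta^2$. The first claim follows from (\ref{rstar}), because $\MM$ is nondecreasing in the noise level.

If $\X\ne\{0\}$ is a cone, scaling gives $\MM(\X,c\sigma)=c^2\MM(\X,\sigma)$ for $c>0$. Lemma \ref{l2}, applied to two points of a ray at distance $\sigma/(5\sqrt\Lambda)$, gives $\MM(\X,\sigma)\ge\sigma^2/(250\Lambda)$. This proves the second claim.
\end{proof}

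\begin{proof}[Proof of Proposition \ref{prop}]
If $g$ is supported on $U$, then $2\langle\zeta,g\rangle-\|g\|_2^2\le\|\zeta_U\|_2^2$. We use this in the first two parts.

(1) Take $W$ as in (\ref{tail}). Then $G(x_W,K\xi)\le K^2\|\xi_{\max(2s)}\|_2^2$. Apply Theorem \ref{t1} to $y=Ax_W+z+Ax_{W^c}$ and use (\ref{tail}). The last assertion follows from $2s\le6dk$ and from $\|\xi_U\|_2^2\le\Lambda\|z\|_2^2$ for $|U|\le s$.

(2) A difference of two points of $\Sigma$ has at most $2k_l$ nonzero entries in $B_l$. Hence $G(x,K\xi)\le K^2\sum_l2k_l\|\xi_{B_l}\|_\infty^2$. Apply Theorem \ref{t1} with $z''=0$.

(3) Let $g_i=\mathrm{w}_i\,{\rm sgn}(x_i)$ on the support of $x$, and $g_i=0$ elsewhere. Then $\|g\|_2=\chi\sqrt k$. For every feasible $v$,
\begin{equation}\label{bias}
\wn x-\wn v\le\wn x-\wn u\le\langle g,x-u\rangle\le\|g\|_2\|u-x\|_2 .
\end{equation}
In the $l_2$ case, $v=x-\eta g/(\sqrt\Lambda\|g\|_2)$ is feasible and $\wn v=\wn x-\eta\|g\|_2/\sqrt\Lambda$. So (\ref{bias}) gives the first bound.

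In the Dantzig selector case, let $v$ minimize $\frac12\|A(v-x)\|_2^2+\eta\wn v$. A minimizer exists because this is a convex quadratic program that is bounded below. Its optimality condition gives $\|A^TA(v-x)\|_\infty\le\eta$, so $v$ is feasible. Comparing $v$ with $x-\eta g/\Lambda$ gives
\[
\eta\wn v\le\frac{\eta^2\|g\|_2^2}{2\Lambda}+\eta\wn x-\frac{\eta^2\|g\|_2^2}{\Lambda}.
\]
Thus $\wn x-\wn v\ge\eta\|g\|_2^2/(2\Lambda)$, and (\ref{bias}) gives the second bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCDH} R. G. Baraniuk, V. Cevher, M. F. Duarte and C. Hegde, Model-based compressive sensing, IEEE Trans. Inform. Theory, 56(4), pp. 1982--2001, 2010.

\bibitem{BBM} A. Barron, L. Birg\'e and P. Massart, Risk bounds for model selection via penalization, Probab. Theory Related Fields, 113, pp. 301--413, 1999.

\bibitem{Bi} L. Birg\'e, Approximation dans les espaces m\'etriques et th\'eorie de l'estimation, Z. Wahrsch. Verw. Gebiete, 65, pp. 181--237, 1983.

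\bibitem{CZ} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory, 60(1), pp. 122--132, 2014.

\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory, 51(12), pp. 4203--4215, 2005.

\bibitem{Ca} M. Carlsson, On convex envelopes and regularization of non-convex functionals without moving global minima, J. Optim. Theory Appl., 183, pp. 66--84, 2019.

\bibitem{CG} W. Chen and H. Ge, Recovery of signals by a weighted $\ell_2/\ell_1$ minimization under arbitrary prior support information, arXiv:1706.09615, 2017.

\bibitem{CL} W. Chen and Y. Li, Recovery of signals under the high order RIP condition via prior support information, arXiv:1603.03464, 2016.

\bibitem{FZ} L. Feng and C.-H. Zhang, Sorted concave penalized regression, arXiv:1712.09941, 2017.

\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab and \"O. Yilmaz, Recovering compressively sampled signals using partial support information, IEEE Trans. Inform. Theory, 58(2), pp. 1122--1134, 2012.

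\bibitem{GCN1} H. Ge, W. Chen and M. K. Ng, New RIP bounds for recovery of sparse signals with partial support information via weighted $\ell_p$-minimization, IEEE Trans. Inform. Theory, 66, 2020.

\bibitem{GCN2} H. Ge, W. Chen and M. K. Ng, On recovery of sparse signals with prior support information via weighted $\ell_p$-minimization, IEEE Trans. Inform. Theory, 67, 2021.

\bibitem{GCN3} H. Ge, W. Chen and M. K. Ng, Uniform RIP bounds for recovery of signals with partial support information by weighted $\ell_p$-minimization, CSIAM Trans. Appl. Math., 5(1), pp. 18--57, 2024.

\bibitem{LC} L. Le Cam, Convergence of estimates under dimensionality restrictions, Ann. Statist., 1, pp. 38--53, 1973.

\bibitem{Le} O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl., 35(3), pp. 454--466, 1991.

\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, in Proc. Conference on Learning Theory, 2015.

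\bibitem{MS} H. Mansour and R. Saab, Recovery analysis for weighted $\ell_1$-minimization using a null space property, arXiv:1412.1565, 2014.

\bibitem{MMB} C. A. Metzler, A. Maleki and R. G. Baraniuk, From denoising to compressed sensing, arXiv:1406.4175, 2014.

\bibitem{Nd} M. Ndaoud, Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach, arXiv:2008.12236, 2020.

\bibitem{NSW} D. Needell, R. Saab and T. Woolf, Weighted $\ell_1$-minimization for sparse recovery under arbitrary prior information, arXiv:1606.01295, 2016.

\bibitem{Ts} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

\bibitem{VL} N. Vaswani and W. Lu, Modified-CS: modifying compressive sensing for problems with partially known support, IEEE Trans. Signal Process., 58(9), pp. 4595--4607, 2010.

\bibitem{WW} W. Wang and J. Wang, Deterministic analysis of weighted BPDN with partially known support information, arXiv:1903.00902, 2019.

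\bibitem{Z} R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018, 2026.
\end{thebibliography}
\end{document}
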